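# Sharp Depth Bounds for the Discretization of Distributed Parameter Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many hidden layers are needed to approximate a Distributed Parameter neural Network (DiPaNet), the model of continuous width and depth introduced by Prieur, Lazar and Robu. The width is unlimited, the weights have operator norm at most one, and the activation functions are 1-Lipschitz. Firstly, we construct a DiPaNet with two inputs whose distance to every network with $\ell$ hidden layers is at least $\exp(-C\ell^2\log \ell)$. Secondly, we prove that every DiPaNet with two inputs is within $\exp(-c\ell^2\log\ell)$ of such a network. The optimal depth for accuracy $\varepsilon$ is therefore of order $\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$, whereas the Euler scheme uses order $1/\varepsilon$ layers. Then, we vary the Lipschitz constant of the activations. At the value used by the Euler scheme, first order is optimal. If this value is multiplied by any fixed factor larger than one, the optimal error for two inputs drops to $\exp(-\ell^{2+o(1)})$. The lower bounds hold in every input dimension $p\ge2$.

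**Keywords:** Continuous neural networks, Residual neural networks, Neural ODEs, Distributed parameter systems, Depth lower bounds

## 1. Introduction

Neural networks (NNs) have long been studied through their continuum limits. Integral representations of one hidden layer appear in (Barron, 1993) and in the continuous neural networks (CNNs) of (Le Roux and Bengio, 2007). In the depth direction, residual NNs (He et al., 2016) lead to neural ODEs (Chen et al., 2018). The two limits were combined in the DiPaNet of (Prieur et al., 2025), where the activation function may depend on both the neuron and the layer. That work recovers finite networks from a DiPaNet by quadrature in width and by the Euler scheme in depth. It suggests that higher order schemes would do better, and it proposes to use the DiPaNet to relate network size to accuracy.

One branch of research measures the distance between a residual NN and its continuous limit, with errors that are polynomial in the depth (E et al., 2022; Sander et al., 2022; Chaintron et al., 2026). These results analyze a given discretization, so they do not limit what a freely chosen network can achieve. Faster rates follow by using the steps of a fixed point iteration as layers, as done for neural operators in (Furuya and Kratsios, 2024). For an ODE, $\ell$ Picard iterations give the classical error $\exp(-c\ell\log\ell)$.

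Another branch studies lower bounds on depth. Separations that count neurons, such as (Safran, 2026), do not apply when the width is unlimited. The relevant function spaces, defined by norm bounds, were developed in (E and Wojtowytsch, 2020; Nakhleh and Nowak, 2026). In that setting, one hidden layer was separated from two in (Ongie et al., 2020; Parkinson et al., 2024). The closest work is (Maiale, 2026). It shows that ReLU networks of norm $K$ approximate planar Lipschitz functions with error of order $K^{-2/3}$ with one hidden layer, and $O(K^{-5/7})$ with two. Its lower bounds concern one hidden layer.

A lower bound for the DiPaNet has to hold at all depths at once. As far as we know, it was open whether a DiPaNet with Lipschitz activations can always be written exactly as a CNN of finite depth with bounded norms and Lipschitz activations.

In this paper we show that it cannot, and we determine the optimal error for two inputs:
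$$\exp\big(-\Theta(\ell^2\log\ell)\big).$$
Both bounds rest on a result about finite depth. With $k\ge2$ hidden layers, norm $K$ and free Lipschitz activations, planar Lipschitz functions are approximated with error $K^{-(k+1)+o(1)}$, and this exponent is optimal for every $k$. A DiPaNet can emulate $k$ layers at the price of a factor $k^{-O(k)}$ in amplitude, which leads to the lower bound. In the other direction, we use Picard iterations to reduce the *norm* of an approximation that is already accurate.

Several ingredients have classical origins. The use of entropy to exclude superpositions goes back to Vitushkin and Kolmogorov, see (Lorentz, 1962), and the entropy of convex hulls is studied in (Carl et al., 1999). Our construction splits frequencies recursively as in the fast Fourier transform (Cooley and Tukey, 1965), after flattening the spectrum by a random modulation as in (Ailon and Chazelle, 2009). Its first layer is the ridge representation used in (Ongie et al., 2020). Variable amplitudes in a second layer, and a hard target built from independent random scales, also appear in (Maiale, 2026). The staggering of Picard iterations is borrowed from parallel time integrators (Christlieb et al., 2010).

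Section 2 treats networks of continuous width and finite depth. Section 3 relates them to continuous depth. Section 4 states the lower bound and the optimal rates, and Section 5 concludes. All proofs are in Appendix A.

## 2. Continuous Width Networks with Lipschitz Activations

### 2.1 DeepCNN and DeepResCNN

The input $X$ lies in $Q=[0,1]^p$, equipped with the maximum norm, and the output $Y$ is scalar. Distances between functions are uniform on $Q$ unless stated otherwise. Following (Prieur et al., 2025), a DeepResCNN with $\ell$ hidden layers is given, for $\tau\in[0,1)$ and $i=0,\dots,\ell-1$, by
$$
\begin{aligned}
\mathbf Z_0(\tau)&=\mathbf L(\tau)X,\\
\mathbf Z_{i+1}(\tau)&=\mathbf Z_i(\tau)+\boldsymbol\sigma_{i+1}\Big(\tau,\int_0^1\mathbf W_{i+1}(\tau,s)\mathbf Z_i(s)\,ds\Big),\\
Y&=\int_0^1\mathbf P(\tau)\mathbf Z_\ell(\tau)\,d\tau .
\end{aligned}\tag{1}
$$
The parameter functions are continuous, and each $\boldsymbol\sigma_i(\cdot,0)$ is bounded. Biases are included in the activations. Removing the residual term $\mathbf Z_i(\tau)$ gives a DeepCNN. Replacing $\tau$ by an index in a finite set, and integrals by sums, gives a DeepResNet and a DeepNet. We call $X\mapsto Y$ the *map* of the network.

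**Definition 1.** A network of one of these four types has *gain* $\beta>0$ if every $\boldsymbol\sigma_i(\tau,\cdot)$ is $\beta$-Lipschitz and, for all $\tau$ and $i$,
$$\|\mathbf L(\tau)\|_1\le1,\qquad \int_0^1|\mathbf W_i(\tau,s)|\,ds\le1,\qquad\int_0^1|\mathbf P(s)|\,ds\le1 .\tag{2}$$
Its *budget* is $B=\ell\beta$.

**Remark 1.** The quantities in (2) bound the operator norms when hidden states carry the uniform norm. Any DeepCNN with finite norms and Lipschitz constants is, after rescaling its states, $K$ times a DeepCNN of gain 1, where $K$ is the product of these constants. Some restriction on the activations is needed for a lower bound. With arbitrary continuous activations, a DeepNet with two hidden layers represents every continuous function (Kolmogorov, 1957).

For $S\subset C(Q)$, let $\Phi(S)$ be the closed convex hull of the functions $\varphi\circ u$, where $u\in S$ and $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz. Define
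$$
\begin{aligned}
F_0=H_0&=\{X\mapsto a\cdot X:\ \|a\|_1\le1\},\\
F_{i+1}&=\Phi(F_i),\qquad H_{i+1}=\overline{H_i+\beta\,\Phi(H_i)} .
\end{aligned}\tag{3}
$$
The sets $F_i$ are the analogues, for free activations, of the unit balls in (E and Wojtowytsch, 2020).

**Lemma 1.** Let $\ell\ge1$ and $\beta>0$.

- The maps of DeepCNNs with $\ell$ layers and gain 1 lie in $F_\ell$. They include the maps of the corresponding DeepNets, which are dense in $F_\ell$.
- The same holds for DeepResCNNs and DeepResNets of gain $\beta$, with $H_\ell$ in place of $F_\ell$. Moreover,
$$\beta^\ell F_\ell\subset H_\ell\subset(1+\beta)^\ell F_\ell .\tag{4}$$

In particular, continuous width and arbitrary finite width give the same approximation errors. The direct link from $\mathbf Z_0$ to $Y$ allowed in (Prieur et al., 2025) also changes nothing, since $H_0\subset H_\ell$.

### 2.2 DeepCNN and planar Lipschitz functions

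Write $[f]_k=\inf\{K>0: f\in KF_k\}$ for the norm needed to represent $f$ with $k$ hidden layers, and put $F_k^0=\{f\in F_k:f(0)=0\}$.

**Theorem 1.** Let $p=2$. There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/2$.

- For every $k\ge2$ and every 1-Lipschitz $f:Q\to\mathbb R$, there is a function $g$ with
$$\|f-g\|_\infty\le\varepsilon,\qquad [g]_k\le C^k\,\varepsilon^{-1/(k+1)}\log^2(1/\varepsilon).\tag{5}$$
- Conversely, for every $k\ge1$, the set $F_k^0$ is covered by at most $\exp\big((Ck)^{2k}\varepsilon^{-2(k+1)/(k+2)}\big)$ balls of radius $\varepsilon$ in $L^2(Q)$.

Intuitively, each hidden layer raises the order of approximation by one. Theorem 3 below shows that the exponent $1/(k+1)$ in (5) cannot be lowered. Theorem 1 is proved in Section A.2.

## 3. Continuous Depth Networks with Lipschitz Activations

### 3.1 DiPaNet and the Euler scheme

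Fix $T>0$. From now on, the positive constants $c,C$ may depend on $T$ and may change from line to line. A DiPaNet is given, for $\tau\in[0,1)$ and $t\in[0,T]$, by
$$
\begin{aligned}
\mathbf Z(\tau,t)&=\mathbf L(\tau)X+\int_0^t\boldsymbol\sigma\Big(\tau,s,\int_0^1\mathbf W(\tau,u,s)\mathbf Z(u,s)\,du\Big)ds,\\
Y&=\int_0^1\mathbf P(\tau)\mathbf Z(\tau,T)\,d\tau,
\end{aligned}\tag{6}
$$
with continuous parameter functions.

**Definition 2.** A DiPaNet is *normalized* if (2) holds at every time, every $\boldsymbol\sigma(\tau,t,\cdot)$ is 1-Lipschitz, and $|\boldsymbol\sigma(\tau,t,0)|\le1$. The *optimal discretization error* is
$$E_p(\ell,B)=\sup_f\ \inf_g\ \|f-g\|_\infty ,$$
where $f$ ranges over maps of normalized DiPaNets, and $g$ over maps of DeepResCNNs with $\ell$ layers and budget $B$.

For a normalized DiPaNet, Picard iteration gives a unique bounded Borel solution of (6). We view each hidden state $\mathbf Z(\tau,t)$ as a function of $X$. By Grönwall's inequality, it is $e^T$-Lipschitz, and $|\mathbf Z|$ and $|\partial_t\mathbf Z|$ are at most $2e^T$.

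The Euler scheme has budget $B=T$. At this budget its order cannot be improved.

**Proposition 1.** For all $p,\ell\ge1$,
$$\frac{T^2}{4\ell}\le E_p(\ell,T)\le\frac{Te^{2T}}{\ell}.$$
If $B<T$, then $E_p(\ell,B)\ge(e^T-e^B)/2$.

### 3.2 DiPaNet and the Picard scheme

The next result passes between finite and continuous depth in both directions. Its first part uses any budget in excess of $T$ to reduce the norm of an approximation.

**Theorem 2.** Let $p\ge1$.

- Let $k\ge0$ and $J,\nu\ge1$ be integers, let $\beta,K>0$, and put $\gamma=T/(J\beta)$. Suppose that every hidden state of a normalized DiPaNet is at distance at most $\varepsilon$ from $KH_k$. If
$$\gamma\le1,\qquad\gamma^\nu K\le1,\qquad\ell\ge k+J+\nu,$$
then its map is at distance at most $\varepsilon T^\nu/\nu!$ from $H_\ell$.
- Conversely, let $g_1,g_2,\dots$ be maps of DeepNets of gain 1, with $k_1,k_2,\ldots\ge1$ layers. Let $\sum_j|c_j|\le1$ and $\kappa=\min\{T,1\}/2$. Then
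$$\sum_{j\ge1}c_j\,(\kappa/k_j)^{k_j}\,\big(g_j-g_j(0)\big)\tag{7}$$
is the map of a normalized DiPaNet.

Proposition 1 and Theorem 2 are proved in Section A.3.

## 4. The Optimal Discretization of the DiPaNet

### 4.1 DiPaNet and DeepCNN

Our main lower bound is given by one example, which works for all depths and norms, and even for the mean absolute error.

**Theorem 3.** Let $p\ge2$. There is a normalized DiPaNet whose map $f_*$ has the following property. For every $\delta>0$ there is $C_\delta$ such that, for all $\ell\ge1$, $K\ge1$ and $g\in KF_\ell$,
$$\|f_*-g\|_{L^1(Q)}\ \ge\ K^{-(1+\delta)(\ell+1)}\,(\ell+1)^{-C_\delta\ell^2}.\tag{8}$$

By Remark 1, $f_*$ is not the map of any DeepCNN with finite norms and Lipschitz constants. By (4), the bound applies to DeepResCNNs and DeepResNets with $K=(1+B/\ell)^\ell$. The approximating network may depend on $f_*$ in any way, and it may use ReLU or any other Lipschitz activations. The proof is in Section A.4.

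### 4.2 DiPaNet and DeepResNet

For two inputs, (8) gives the true rate.

**Theorem 4.** Let $p=2$.

- For every $\delta\in(0,1]$ there are $c,C,\ell_0$ such that, for all $\ell\ge\ell_0$ and $B\ge\ell^\delta$,
$$\exp(-C\ell^2\log B)\le E_2(\ell,B)\le\exp(-c\ell^2\log B).$$
- For every fixed $B>T$ there are $c,C$ such that, for all large $\ell$,
$$\exp(-C\ell^2\log\ell)\le E_2(\ell,B)\le\exp(-c\ell^2/\log\ell).$$
- For every fixed $\ell\ge2$, we have $E_2(\ell,B)=B^{-\ell(\ell+1)+o(1)}$ as $B\to\infty$.

The proof is in Section A.5. Taking $B=\ell$ in the first item gives the following rule for choosing the depth.

**Corollary 1.** As $\varepsilon\to0$, the least depth at which DeepResNets of gain 1 approximate every normalized DiPaNet with two inputs within $\varepsilon$ is
$$\Theta\Big(\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}\Big).$$

Figure 1 collects the regimes.

| Budget | Optimal error $E_2(\ell,B)$ |
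|---|---|
| fixed $B<T$ | bounded away from zero |
| $B=T$ (Euler) | $\Theta(1/\ell)$ |
| fixed $B>T$ | $\exp(-\ell^{2+o(1)})$ |
| $B\ge\ell^\delta$ | $\exp(-\Theta(\ell^2\log B))$ |
| $B\to\infty$, fixed $\ell\ge2$ | $B^{-\ell(\ell+1)+o(1)}$ |

*Fig. 1. Optimal depth discretization of a DiPaNet with two inputs.*

**Remark 2.** The weights in Theorem 3 are continuous on $[0,1)$, but not uniformly continuous. The partial sums of (7) are realized with uniformly continuous weights and converge uniformly. Hence the lower bounds on $E_p$ remain valid for DiPaNets with uniformly continuous weights.

**Remark 3.** Two is the first dimension in which (8) can hold. For $p=1$, the set $F_1$ contains every 1-Lipschitz function. For $p\ge3$, the lower bounds of Theorem 4 hold unchanged, but we do not have matching upper bounds. Theorem 2 with $k=0$, $K=1$ and $\varepsilon=2e^T$ gives only the Picard rate $\exp(-c\ell\log\ell)$ for $B>T$.

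## 5. Conclusion

Under Lipschitz and norm bounds, the DiPaNet represents functions that no finite depth can represent, even at infinite width. For two inputs, its Euler discretization can be improved to an error $\exp(-\Theta(\ell^2\log\ell))$ with layers of gain 1, and no further.

Several questions remain open: the exact rate for $p\ge3$, the logarithmic factors at a fixed budget $B>T$, and the width needed to reach the optimal depth, which our construction does not control. The example also uses activations that vary with the neuron, as the DiPaNet model allows. The rate for DiPaNets with one prescribed activation may be different.

## Appendix A. Technical proofs

We use the following standard facts. Degrees of trigonometric polynomials are taken in each variable, and the period is $2\pi$.

- *Averaging.* A closed, convex, symmetric set in $C(Q)$ contains $\int v_s\,d\mu(s)$ whenever it contains the bounded Borel family $(v_s)$ and $\mu$ has total variation at most 1. This follows from the Hahn–Banach and Fubini theorems. It also gives the integral triangle inequality for $[\cdot]_k$.
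- *Khintchine.* For independent uniform signs $\xi_j$ and $q\ge2$, $(\mathbb E|\sum a_j\xi_j|^q)^{1/q}\le C\sqrt q\,\|a\|_2$.
- *Jackson and Bernstein.* A periodic 1-Lipschitz function of two variables is within $C/d$ of a trigonometric polynomial of degree at most $d$. A univariate trigonometric polynomial $u$ of degree at most $d$ satisfies $\|u'\|_\infty\le d\|u\|_\infty$.
- *Dudley and Sudakov* (Vershynin, 2018, Chapters 7 and 8). Let $G$ be the isonormal Gaussian process on $L^2(Q)$. Let $w(S)$ be the supremum of $\mathbb E\max_{f\in S'}G(f)$ over finite $S'\subset S$. Let $\mathcal N(S,\varepsilon)$ be the least number of $L^2$ balls of radius $\varepsilon$ covering $S$. If $S$ lies in a ball of radius $\rho$, then, for every $\varepsilon>0$,
$$c\,\varepsilon\sqrt{\log\mathcal N(S,\varepsilon)}\le w(S)\le C\int_0^\rho\sqrt{\log\mathcal N(S,t)}\,dt.\tag{9}$$
Taking the closed convex hull does not change $w$.

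### A.1 Proof of intermediate results

We have $S\subset\Phi(S)$ and $\Phi(\lambda S)=\lambda\Phi(S)$ for $\lambda>0$, because $z\mapsto\varphi(\lambda z)/\lambda$ is 1-Lipschitz whenever $\varphi$ is. The sets $F_i$ and $H_i$ are closed, convex, symmetric and increasing in $i$. The elements of $F_i$ are 1-Lipschitz. For $i\ge1$, the set $F_i$ is invariant under adding constants. Finally,
$$[\varphi\circ u]_{k+1}\le\operatorname{Lip}(\varphi)\,[u]_k .$$

*Proof of Lemma 1.* By induction and averaging, the states of layer $i$ and their weighted integrals lie in $F_i$, respectively $H_i$. The inclusions (4) follow by induction from (3) and the homogeneity of $\Phi$.

We prove density by induction on the depth. Placing finite networks side by side shows that their maps form a convex set. If $u$ is the map of a DeepNet with $i$ layers, then $\varphi\circ u$ is the map of one with $i+1$ layers. This settles the case of $F_\ell$.

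For $H_\ell$, it suffices to realize $v+\beta\varphi\circ u$, where $u$ and $v$ are maps of DeepResNets with $i$ layers. Write $v=\sum_aP^{(a)}Z_i^{(a)}$. After adding a zero neuron, we may assume that $\sum_a|P^{(a)}|=1$. Place the two networks side by side, and in layer $i+1$ add $\operatorname{sign}(P^{(a)})\beta\varphi(u)$ to neuron $a$. The output row $P$ then gives $v+\beta\varphi\circ u$.

It remains to embed a finite network in a continuous one. Choose continuous functions $b_a:[0,1)\to[0,1]$ with disjoint compact supports, and continuous probability densities $\rho_a$ supported where $b_a=1$. Put
$$
\begin{aligned}
\mathbf L&=\sum_ab_aL^{(a:)},&\mathbf W_i(\tau,s)&=\sum_{a,a'}b_a(\tau)W_i^{(a,a')}\rho_{a'}(s),\\
\mathbf P&=\sum_aP^{(a)}\rho_a,&\boldsymbol\sigma_i(\tau,z)&=\sum_ab_a(\tau)\sigma_i^a(z).
\end{aligned}\tag{10}
$$
The gain is preserved, and $\mathbf Z_i(\tau)=Z_i^{(a)}$ on the support of $\rho_a$. The two maps therefore agree. $\square$

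For complex functions, put $[u]_k=[\operatorname{Re}u]_k+[\operatorname{Im}u]_k$.

**Lemma 2.** For $k\ge1$ and complex functions $u_1,u_2,u_3$ with finite $[u_i]_k$,
$$[u_1u_2u_3]_{k+1}\le C\sum_{i=1}^3[u_i]_k\prod_{j\ne i}\|u_j\|_\infty .$$
The case of two factors follows by taking $u_3=1$.

*Proof of Lemma 2.* After expanding and rescaling, we may assume that the $u_i$ are real with $\|u_i\|_\infty=1$. We have
$$24\,u_1u_2u_3=\sum_{a,b=\pm1}ab\,(u_1+au_2+bu_3)^3,$$
and $z\mapsto z^3$ agrees on $[-3,3]$ with a 27-Lipschitz function on $\mathbb R$. $\square$

For the rest of this subsection, $p=2$. In Lemmas 3 and 4, integrals and $L^2$ norms on the torus refer to the uniform probability measure. We write $e_\omega(X)=e^{\mathrm i\omega\cdot X}$, and $\|U\|_{\rm rms}=(\mathbb E|U|^2)^{1/2}$ for a random variable $U$. Given an integer $M\ge2$ and independent uniform signs $\xi_{i,j}$, define
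$$\chi_i(x)=M^{-1/2}\sum_{j=1}^M\xi_{i,j}e^{\mathrm ijx}\quad(i=1,2),\qquad\chi(X)=\chi_1(X_1)\chi_2(X_2).$$
Then $\mathbb E|\chi(X)|^2=1$ for every $X$, and $\|\chi\|_2=1$ for every choice of signs.

**Lemma 3.** Let $g$ be continuous and periodic with $|g|\le1$, and put $h=\chi g$. Let $(v_y)$ be a deterministic family in $L^2$, indexed by $[-\pi,\pi]$ or $[-\pi,\pi]^2$, with $\|v_y\|_2\le A$ and $\|v_y-v_{y'}\|_2\le2AM\|y-y'\|_\infty$. Then
$$\Big\|\sup_y\Big|\int hv_y\Big|\,\Big\|_{\rm rms}\le\frac{CA\log M}{M}.$$
Moreover, $U=\|\chi_1\|_\infty\|\chi_2\|_\infty$ satisfies $\|U\|_{\rm rms}\le C\log M$.

*Proof of Lemma 3.* For fixed $y$, we have $\int hv_y=\sum_{j,j'}a_{jj'}\xi_{1,j}\xi_{2,j'}$, where the numbers $Ma_{jj'}$ are distinct Fourier coefficients of $gv_y$. Bessel's inequality gives $\|a\|_2\le A/M$. Apply Khintchine's inequality to the first family of signs, then Minkowski's inequality in $L^{q/2}$, then Khintchine's inequality to the second family. This gives
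$$\Big(\mathbb E\Big|\int hv_y\Big|^q\Big)^{1/q}\le CqA/M .$$

Take a grid of mesh $M^{-2}$ in the index set, with at most $CM^4$ points. Since $\|h\|_2\le1$, restricting the supremum to this grid changes it by at most $2A/M$. The maximum over the grid has root mean square at most $(CM^4)^{1/q}CqA/M$. Choose $q=2+\log M$.

Each $\chi_i$ is $M^{3/2}$-Lipschitz and satisfies $(\mathbb E|\chi_i(x)|^q)^{1/q}\le C\sqrt q$. The same grid argument gives $\mathbb E\|\chi_i\|_\infty^2\le C\log M$. The bound on $U$ follows by independence. $\square$

Define
$$\eta(X)=\int_{[-1/2,1/2]^2}e^{\mathrm i\zeta\cdot X}d\zeta=\prod_{i=1}^2\frac{\sin(X_i/2)}{X_i/2}.$$
This function is smooth, and $0.9\le\eta\le1$ on $Q$.

**Lemma 4.** Let $k,r\ge2$ be integers and $M=r^{k+1}$. Every trigonometric polynomial $g$ of degree at most $M$ with $|g|\le1$ on the torus satisfies
$$[\eta g]_k\le C^k\,rM\log^2M .$$

*Proof of Lemma 4.* Put $h=\chi g$, which has degree at most $2M$, and $\lambda=(\log M)/M$.

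*Step 1: frequency splitting.* Let $\Lambda(\zeta)=(1-|\zeta_1|)_+(1-|\zeta_2|)_+$. For an integer $1\le d\le M$ and $a\in\mathbb Z^2$, define
$$h_{d,a}=\sum_{\omega\in\mathbb Z^2}\Lambda(\omega/d)\,\hat h(\omega+da)\,e_\omega .$$
The integer translates of $\Lambda$ sum to 1. Also $\Lambda(\zeta/r)=\sum_{b\in\mathbb Z^2}\Lambda(b/r)\Lambda(\zeta-b)$, since the left side is bilinear on each lattice square. Comparing Fourier coefficients gives
$$h=\sum_ae_{da}\,h_{d,a},\qquad h_{rd,a}=\sum_{\|b\|_\infty<r}\Lambda(b/r)\,e_{db}\,h_{d,ra+b}.\tag{11}$$
The weights $\Lambda(b/r)$ sum to $r^2$.

We have $h_{d,a}(X)=\int hv_X$ with $v_X=\sum_\omega\Lambda(\omega/d)e_\omega(X)e_{-\omega-da}$. Lemma 3 applies with $A=2d$ and yields
$$\big\|\,\|h_{d,a}\|_\infty\big\|_{\rm rms}\le Cd\lambda.\tag{12}$$
For $1\le j\le k-1$, put $N_j=\max_a\big\|[\eta h_{r^{j+1},a}]_j\big\|_{\rm rms}$. We claim that
$$N_j\le C^jr^{2j+3}\lambda.\tag{13}$$

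*Step 2: the first layer.* Let $d=r^2$ and $n_\alpha=(\cos\alpha,\sin\alpha)$. Put
$$I_{\omega,\alpha}=\{s\in\mathbb R:\ sn_\alpha\in\omega+[-1/2,1/2)^2\}.$$
The function $\eta e_\omega$ is the integral of $e^{\mathrm i\zeta\cdot X}$ over the unit square centered at $\omega$. Polar coordinates therefore give
$$\eta(X)h_{d,a}(X)=\int_0^\pi\varphi_\alpha(n_\alpha\cdot X)\,d\alpha,$$
where
$$\varphi_\alpha(z)=\sum_{\|\omega\|_\infty<d}\Lambda(\omega/d)\,\hat h(\omega+da)\int_{I_{\omega,\alpha}}|s|e^{\mathrm isz}ds .$$

The intervals in this sum are disjoint, have length at most $\sqrt2$, and lie in $[-\sqrt2d,\sqrt2d]$. Their squared lengths thus sum to at most $4d$. Consequently $\varphi_\alpha'(z)=\int hv_z$ for a deterministic family with
$$\|v_z\|_2\le2d^2\sqrt{4d}=4d^{5/2},\qquad\|\partial_zv_z\|_2\le\sqrt2d\cdot4d^{5/2}.$$
Since $|n_\alpha\cdot X|\le\|n_\alpha\|_1\le\sqrt2$ on $Q$, we have
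$$[\eta h_{d,a}]_1\le C\int_0^\pi\sup_{|z|\le\pi}|\varphi_\alpha'(z)|\,d\alpha .$$
Lemma 3 and Minkowski's inequality give $N_1\le Cd^{5/2}\lambda=Cr^5\lambda$.

*Step 3: the intermediate layers.* Let $1\le j\le k-2$ and $d=r^{j+1}$. For $\|b\|_\infty<r$, we have $[e_{db}]_j\le[e_{db}]_1\le Cdr$. Multiply the second identity in (11) by $\eta$, and apply Lemma 2 and (12). We obtain
$$N_{j+1}\le Cr^2(N_j+dr\cdot d\lambda)=Cr^2(N_j+r^{2j+3}\lambda).$$
This proves (13) by induction.

*Step 4: the last layer.* Let $d=r^k$. Only indices with $\|a\|_\infty\le2r$ contribute to the first identity in (11). Since $g=\mathbb E(\bar\chi h)$,
$$\eta g=\sum_{\|a\|_\infty\le2r}\mathbb E\Big[\big(\bar\chi_1(X_1)e^{\mathrm ida_1X_1}\big)\big(\bar\chi_2(X_2)e^{\mathrm ida_2X_2}\big)\big(\eta h_{d,a}\big)\Big].$$
The first two factors are univariate trigonometric polynomials of degree at most $3M$. By Bernstein's inequality, their seminorms $[\cdot]_1$ are at most $CM\|\chi_i\|_\infty$. Lemma 2 gives
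$$[\eta g]_k\le C\sum_{\|a\|_\infty\le2r}\mathbb E\Big[U\big(M\|h_{d,a}\|_\infty+[\eta h_{d,a}]_{k-1}\big)\Big].$$
By the Cauchy–Schwarz inequality, Lemma 3, (12) and (13), this is at most
$$Cr^2\log M\,\big(Mr^k+C^kr^{2k+1}\big)\lambda .$$
Since $r^{2k+1}=Mr^k$ and $r^{k+2}=rM$, the lemma follows. $\square$

Let $\Pi_m$ be the orthogonal projection in $L^2(Q)$ onto the functions that are constant on each square of the uniform $m\times m$ grid. Every 1-Lipschitz $f$ satisfies $\|f-\Pi_mf\|_2\le1/m$.

**Lemma 5.** There are numbers $1\le A_k\le(Ck)^k$ such that, for all $k,m\ge1$ and $0<\varepsilon\le1$,
$$w\big((I-\Pi_m)F_k\big)\le A_k\,m^{-1/(k+1)},\tag{14}$$
$$\sqrt{\log\mathcal N(F_k^0,\varepsilon)}\le A_k\,\varepsilon^{-(k+1)/(k+2)}.\tag{15}$$

*Proof of Lemma 5.* The set $F_0$ is bounded and two-dimensional, so (15) holds for $k=0$ with an absolute constant $A_0\ge1$. Let $k\ge1$ and assume (15) for $k-1$. Put
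$$S=\{\varphi\circ u:\ u\in F^0_{k-1},\ \operatorname{Lip}(\varphi)\le1,\ \varphi(0)=0\}.$$
The functions $u$ take values in $[-1,1]$. For $0<t\le1$, the admissible $\varphi$ have a uniform $(t/2)$-net on this interval consisting of at most $e^{C/t}$ piecewise linear 1-Lipschitz functions. Since $k/(k+1)\ge1/2$, it follows that
$$\log\mathcal N(S,t)\le\log\mathcal N(F^0_{k-1},t/2)+C/t\le CA_{k-1}^2\,t^{-2k/(k+1)} .$$

The set $(I-\Pi_m)S$ satisfies the same bound and lies in a ball of radius $1/m$. Each generator $\varphi\circ u$ of $F_k$ differs by a constant from an element of $S$. Hence the closed convex hull of $(I-\Pi_m)S$ contains $(I-\Pi_m)F_k$. The upper bound in (9) gives
$$w\big((I-\Pi_m)F_k\big)\le CA_{k-1}\int_0^{1/m}t^{-k/(k+1)}dt=A'm^{-1/(k+1)},$$
where $A'=C(k+1)A_{k-1}$.

Now take $m=\lceil\varepsilon^{-(k+1)/(k+2)}\rceil$, and cover $F_k^0$ by balls of radius $2\varepsilon$. The image of each ball under $\Pi_m$ lies in a space of dimension $m^2$, so it is covered by $9^{m^2}$ balls of radius $\varepsilon/2$. Cover $(I-\Pi_m)F_k^0$ at radius $\varepsilon/2$ using the lower bound in (9). Combining these covers gives
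$$
\begin{aligned}
\log\mathcal N(F_k^0,\varepsilon)-\log\mathcal N(F_k^0,2\varepsilon)&\le Cm^2+CA'^2m^{-2/(k+1)}\varepsilon^{-2}\\
&\le CA'^2\varepsilon^{-2(k+1)/(k+2)}.
\end{aligned}
$$
Sum this over $\varepsilon,2\varepsilon,4\varepsilon,\dots$, stopping when the radius reaches 1, where one ball suffices. The series is geometric with ratio at most $1/2$. Thus (14) and (15) hold with $A_k=C(k+1)A_{k-1}$, which gives $A_k\le(Ck)^k$ after enlarging $C$. $\square$

### A.2 Proof of Theorem 1

The second item is (15). For the first, we may assume that $f(0)=0$. Then $f/\eta$ is bounded by $C$ and is $C$-Lipschitz on $Q$. Extend it to $[-\pi,\pi]^2$ by replacing each $X_i$ with $\min\{|X_i|,1\}$, and then periodically.

Jackson's theorem gives real trigonometric polynomials $t_j$, $j\ge0$, of degree at most $2^j$ and within $C2^{-j}$ of this extension. Put $t_{-1}=0$, so that $\|t_j-t_{j-1}\|_\infty\le C2^{-j}$ for all $j\ge0$.

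Apply Lemma 4 with $r=\lfloor2^{j/(k+1)}\rfloor+1$. Then $2\le r\le2\cdot2^{j/(k+1)}$ and $2^j\le M\le2^{j+k+1}$, so
$$[\eta(t_j-t_{j-1})]_k\le C^k\,2^{j/(k+1)}(j+1)^2 .$$
Choose $J$ with $2^J\le C/\varepsilon$ such that $g=\eta t_J$ is within $\varepsilon$ of $f$ on $Q$. Since $\sum_{j=0}^J2^{j/(k+1)}\le C(k+1)2^{J/(k+1)}$, summing over $j$ gives (5). $\square$

### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Take $\mathbf LX=X_1$, $\mathbf W=\mathbf P=1$ and $\boldsymbol\sigma(\tau,t,z)=z$. The map is $e^TX_1$. By (4), every element of $H_\ell$ is $(1+B/\ell)^\ell$-Lipschitz. Comparing values at $0$ and $(1,0,\dots,0)$ gives
$$2E_p(\ell,B)\ge e^T-(1+B/\ell)^\ell .$$
The right side is at least $e^T-e^B$. For $B=T$, a termwise comparison of the two power series shows that it is at least $T^2/(2\ell)$.

For the upper bound, let $\beta=T/\ell$, $V_0(\tau)=\mathbf L(\tau)X$ and
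$$V_{i+1}(\tau)=V_i(\tau)+\int_{i\beta}^{(i+1)\beta}\boldsymbol\sigma\Big(\tau,s,\int_0^1\mathbf W(\tau,u,s)V_i(u)\,du\Big)ds .$$
By averaging, $V_i(\tau)\in H_i$. Since $|\partial_t\mathbf Z|\le2e^T$, the errors $d_i=\sup_\tau\|V_i(\tau)-\mathbf Z(\tau,i\beta)\|_\infty$ satisfy $d_0=0$ and $d_{i+1}\le(1+\beta)d_i+e^T\beta^2$. Hence $d_\ell\le\beta e^{2T}$. Integrating against $\mathbf P$ and using Lemma 1 concludes the proof. $\square$

*Proof of Theorem 2.* We treat the two items in turn.

$\bullet$ Fix $\varepsilon'>\varepsilon$. The hidden states form a totally bounded subset of $C(Q)$. Hence there is a finite list of elements of $KH_k$ such that every state is within $\varepsilon'$ of one of them. Let $V^0(\tau,t)$ be the first element of the list within $\varepsilon'$ of $\mathbf Z(\tau,t)$. This choice is Borel. Define
$$V^{j+1}(\tau,t)=\mathbf L(\tau)X+\int_0^t\boldsymbol\sigma\Big(\tau,s,\int_0^1\mathbf W(\tau,u,s)V^j(u,s)\,du\Big)ds .$$
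By induction, $\|V^j(\tau,t)-\mathbf Z(\tau,t)\|_\infty\le\varepsilon't^j/j!$.

Put $\lambda_j=\max\{1,\gamma^jK\}$, so that $\gamma\lambda_j\le\lambda_{j+1}$. We claim that
$$V^j(\tau,t)\in\lambda_jH_{k+j+i-1}\qquad\text{for }1\le i\le J\text{ and }t\le iT/J.\tag{16}$$
This holds for $j=0$. Assume it for $j$, and divide $[0,T]$ into $J$ intervals of length $T/J=\gamma\beta$. On the interval with index $i'\le i$, the argument of $\boldsymbol\sigma$ lies in $\lambda_jH_{k+j+i'-1}$. The contribution of this interval, or of any part of it, to $V^{j+1}$ therefore lies in
$$\gamma\beta\lambda_j\,\Phi(H_{k+j+i'-1})\subset\lambda_{j+1}\,\beta\,\Phi(H_{k+j+i'-1}).$$
Start from $\mathbf L(\tau)X\in\lambda_{j+1}H_{k+j}$, and add these contributions for $i'=1,\dots,i$. By (3), each addition raises the index of $H$ by one. The sum lies in $\lambda_{j+1}H_{k+j+i}$, which proves (16).

Since $\lambda_\nu=1$, we get $\int\mathbf P(\tau)V^\nu(\tau,T)\,d\tau\in H_\ell$. This function is within $\varepsilon'T^\nu/\nu!$ of the map. Let $\varepsilon'$ decrease to $\varepsilon$.

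$\bullet$ Consider one DeepNet of gain 1, with $k$ layers, states $Z_i$ and map $g$. Replace each scalar activation $\sigma$ by $z\mapsto\sigma(z+z_0)-\sigma(z_0)$, where $z_0$ is its argument at $X=0$. All activations now vanish at zero, and the map is $g-g(0)$.

Put $a=\kappa/k\le T/(2k)$. Choose continuous functions $\pi_i:[0,T]\to[0,1]$ with integral $a$, supported in $[(i-1)T/k,iT/k]$. Consider the neural ODE with $V_0\equiv LX$ and
$$\dot V_i=\pi_i(t)\,a^{i-1}\sigma_i\big(a^{1-i}W_iV_{i-1}\big),\qquad V_i(0)=0,\qquad i=1,\dots,k.$$
Its weight matrices are the $W_i$. Its activations $z\mapsto\pi_i(t)a^{i-1}\sigma_i(a^{1-i}z)$ are 1-Lipschitz and vanish at zero. By induction, $V_i(t)=a^iZ_i$ for $t\ge iT/k$. Hence $PV_k(T)=a^k(g-g(0))$.

Place the systems obtained from $g_1,g_2,\dots$ side by side, and multiply their output rows by $c_1,c_2,\dots$. Apply (10) to this countable family of neurons, with supports that accumulate only at $\tau=1$. The sums in (10) are locally finite on $[0,1)$, so the parameter functions are continuous. The resulting DiPaNet is normalized, and its map is (7). $\square$

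### A.4 Proof of Theorem 3

It suffices to treat $p=2$. Indeed, fixing $X_3,\dots,X_p$ turns an element of $F_\ell$ into an element of the planar $F_\ell$, since the resulting constants are absorbed by the first activations. One then integrates (8) over these variables.

*Step 1: random test functions.* Let $\psi(X)=\sin(2\pi X_1)\sin(\pi X_2)$ on $Q$, and $\psi=0$ elsewhere. This function is 10-Lipschitz, with $\int\psi=0$ and $\int\psi^2=1/4$. For $j\ge1$, write $m=2^j$ and define
$$\theta_j(X)=\sum_{b\in\{0,\dots,m-1\}^2}\xi_{j,b}\,\psi(mX-b),$$
where all the signs $\xi_{j,b}$ are independent and uniform. Then $|\theta_j|\le1$, $\|\theta_j\|_2^2=1/4$, and $\theta_j/(10m)$ is 1-Lipschitz.

The functions $u_b=2m\psi(m\,\cdot-b)$ are orthonormal, and they are orthogonal to the range of $\Pi_m$. If the signs are realized as $\xi_{j,b}=\operatorname{sign}G(u_b)$, then
$$\mathbb E\big[G(g-\Pi_mg)\mid(\xi_{j,b})_b\big]=\sqrt{2/\pi}\;2m\,\langle g,\theta_j\rangle .$$
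Jensen's inequality, the symmetry of $F_\ell$ and (14) give
$$\mathbb E\sup_{g\in F_\ell}|\langle g,\theta_j\rangle|\le A_\ell\,m^{-1-1/(\ell+1)}.\tag{17}$$

*Step 2: the DiPaNet.* Put
$$k_j=1+\Big\lceil\sqrt{j/\log(j+1)}\,\Big\rceil,\qquad K_j=C^{k_j}2^{j/(k_j+1)}j^2 .$$
By Theorem 1 with $\varepsilon=1/(160m)$ and Lemma 1, there is a DeepNet of gain 1 with $k_j$ layers whose map $g_j$ satisfies
$$\|K_jg_j-\theta_j/(10m)\|_\infty\le1/(80m).$$
We choose $g_j$ as a function of the signs of level $j$ only. It follows that $K_j\langle g_j,\theta_j\rangle\ge1/(80m)$. Define
$$f_j=\frac{(\kappa/k_j)^{k_j}}{j(j+1)}\big(g_j-g_j(0)\big),\qquad f_*=\sum_{j\ge1}f_j .$$
By Theorem 2, $f_*$ is the map of a normalized DiPaNet for every choice of signs. Since $\theta_j$ has mean zero,
$$\langle f_j,\theta_j\rangle\ge\frac{a_j}m,\qquad a_j:=\frac{(\kappa/k_j)^{k_j}}{80K_j\,j(j+1)}\ge\exp\big(-C\sqrt{j\log(j+1)}\big).\tag{18}$$
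The last inequality holds because $k_j\log k_j$ and $j/k_j$ are both at most $C\sqrt{j\log(j+1)}$.

*Step 3: choice of the signs.* The function $f_*-f_j$ is 1-Lipschitz and independent of the signs of level $j$. Conditioning on it and using Bessel's inequality, we get
$$\mathbb E|\langle f_*-f_j,\theta_j\rangle|\le\frac1{2m}\,\mathbb E\|(I-\Pi_m)(f_*-f_j)\|_2\le m^{-2}.$$
Together with (17), Markov's inequality shows that the bounds
$$|\langle f_*-f_j,\theta_j\rangle|\le5j^2m^{-2},\qquad\sup_{g\in F_\ell}|\langle g,\theta_j\rangle|\le5j^2\ell^2A_\ell\,m^{-1-1/(\ell+1)}$$
hold for all $j,\ell\ge1$, except on an event of probability at most $(\pi^2/6+\pi^4/36)/5<1$. Fix signs for which they all hold. For $K\ge1$, $g\in KF_\ell$ and every $j$, we obtain
$$\|f_*-g\|_{L^1}\ge\langle f_*-g,\theta_j\rangle\ge2^{-j}\Big(a_j-10j^2\ell^2A_\ell K\,2^{-j/(\ell+1)}\Big).\tag{19}$$

*Step 4: choice of the scale.* Pick $\delta'\in(0,1)$ with $(1+\delta')/(1-\delta')\le1+\delta$. There is a constant $D$, depending only on $\delta'$ and $T$, such that
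$$20j^2\ell^2A_\ell/a_j\le2^{\delta'j/(\ell+1)}\qquad\text{whenever }j\ge D\ell^2\log(\ell+1).\tag{20}$$
Indeed, by (18) and Lemma 5, the logarithm of the left side is at most $C\sqrt{j\log(j+1)}+C\ell\log(\ell+1)$. For $D\ge2$ and $j$ in the stated range, we have $j/\log(j+1)\ge cD\ell^2/\log D$. Both terms are therefore an arbitrarily small multiple of $j/(\ell+1)$ when $D$ is large.

Take
$$j=\Big\lceil D\ell^2\log(\ell+1)+\frac{(\ell+1)\log_2K}{1-\delta'}\Big\rceil .$$
By (20), the term subtracted in (19) is at most $\tfrac12a_jK2^{-(1-\delta')j/(\ell+1)}\le a_j/2$. Also $a_j/2\ge2^{-\delta'j}$, again by (20). Hence $\|f_*-g\|_{L^1}\ge2^{-(1+\delta')j}$, which gives (8). $\square$

### A.5 Proof of Theorem 4

All three lower bounds follow from Theorem 3 and (4), with $K=(1+B/\ell)^\ell$. In the first item, $\log K\le2\ell\log B$ and $\log(\ell+1)\le(2/\delta)\log B$ for large $\ell$. In the second, $K\le e^B$. In the third, $K=B^{\ell+o(1)}$, and the parameter $\delta$ in (8) is arbitrary.

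For the upper bounds, let $\beta=B/\ell$, $k\ge2$ and $\rho\ge2$. Apply Theorem 1 with $\varepsilon=\rho^{-(k+1)}$ to the hidden states, which are $e^T$-Lipschitz. Use (4) and $\log^2\rho\le C\rho$. Every state is then within $e^T\rho^{-(k+1)}$ of $(C_1\ell/B)^k\rho^2H_k$, where $C_1$ depends only on $T$. Theorem 2 and Lemma 1 give
$$E_2(\ell,B)\le e^{2T}\rho^{-(k+1)}\tag{21}$$
provided that
$$k+J+\nu\le\ell,\qquad\gamma=\frac{T\ell}{JB}\le1,\qquad\gamma^\nu\Big(\frac{C_1\ell}B\Big)^k\rho^2\le1.\tag{22}$$

$\bullet$ Let $B\ge\ell^\delta$. Take
$$J=\lceil\ell/2\rceil,\qquad\nu=\lfloor\ell/4\rfloor,\qquad k=\lfloor\delta\ell/20\rfloor,\qquad\rho=B^{\ell/40}.$$
For large $\ell$, we have $\gamma\le B^{-1/2}$, $\nu\ge\ell/5$ and $C_1\ell/B\le\ell\le B^{1/\delta}$. The product in (22) is then at most $B^{-\ell/10}B^{\ell/20}B^{\ell/20}=1$, and the other conditions also hold. Thus (21) gives $E_2(\ell,B)\le e^{2T}B^{-\delta\ell^2/800}$.

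$\bullet$ Let $B>T$ be fixed, and pick $\lambda\in(T/B,1)$. Take $J=\lceil\lambda\ell\rceil$ and $\nu=\lfloor(1-\lambda)\ell/2\rfloor$. Since $\gamma\le T/(\lambda B)<1$, there is $c_1>0$ such that $\gamma^\nu\le e^{-4c_1\ell}$ for large $\ell$. Take $k=\lfloor c_1\ell/\log\ell\rfloor$ and $\rho=e^{c_1\ell}$. For large $\ell$, we have $(C_1\ell/B)^k\le\ell^{2k}\le e^{2c_1\ell}$, and (22) holds. Thus $E_2(\ell,B)\le e^{2T}\exp(-c_1^2\ell^2/\log\ell)$.

$\bullet$ Let $\ell\ge2$ be fixed and $0<\delta<1$. Apply Theorem 1 directly to the map, with $k=\ell$ and $\varepsilon=\beta^{-(1-\delta)\ell(\ell+1)}$. The resulting approximation $g$ has error at most $e^T\varepsilon$, and for large $B$,
$$[g]_\ell\le e^TC^\ell\beta^{(1-\delta)\ell}\log^2(1/\varepsilon)\le\beta^\ell .$$
By (4), $g\in H_\ell$. Since $\delta$ is arbitrary, this proves the last item. $\square$

## Appendix B. Nomenclature

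| Acronym or symbol | Meaning |
|---|---|
| DeepNet, DeepResNet | Network of finite width and depth, without or with residual connections |
| DeepCNN, DeepResCNN | Their versions of continuous width |
| DiPaNet | Network of continuous width and depth |
| $\beta$, $B=\ell\beta$ | Gain and budget |
| $F_\ell$ | Closure of the DeepNet maps of gain 1 |
| $H_\ell$ | Closure of the DeepResNet maps of gain $\beta$ |
| $[f]_k$ | Norm needed to represent $f$ with $k$ hidden layers |
| $E_p(\ell,B)$ | Optimal discretization error with $p$ inputs |
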